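# High Prices Half of the Time: Seller-Specific Fine-Tuning in a Duopoly Under AI Monoculture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Hu (2026) show that two sellers who share an AI pricing model can lock into a high-price steady state, and that large training batches make this nearly certain from a favorable start. We ask how much seller-specific fine-tuning this long-run conclusion tolerates, and find that it tolerates none. We keep their game, output noise, and payoff estimator. A common shock still drives both sellers' recommendations, but a fraction $\beta$ of each update uses only the seller's own feedback. Fidelity lies strictly between their critical threshold and one, and step sizes decay as $n^{-\alpha}$ with $1/2<\alpha<1$. For every $\beta\in(0,1]$, every batch size, and every interior initial condition, almost surely either pricing becomes competitive or the long-run share of high prices is exactly one half. Competition and perpetual price cycles both have positive probability, even when no data are pooled. The effect of large batches also reverses, for all sufficiently small $\beta>0$ and for $\beta=1$. From any common initial propensity in the original supracompetitive basin, the probability of competitive pricing tends to one as the batch size grows.

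## 1. Introduction

Proposals to regulate algorithmic pricing often target training data. The Preventing Algorithmic Collusion Act, introduced in the U.S. Senate in 2024, focuses on algorithms that use competitors' nonpublic data (see Cho and Williams 2024). A provider could respond by giving each seller its own copy of a common model and training that copy on the seller's records alone. Even without regulation, a provider may add seller-specific fine-tuning to a jointly trained model.

Cao and Hu (2026) analyze the case with no fine-tuning. Two sellers follow one model, whose propensity to recommend a high price is retrained on their pooled feedback. If outputs follow the model's latent preference faithfully enough, a high-price steady state is locally stable. From any initial propensity in its basin, it is selected with probability tending to one as the training batch grows. The share of high prices in this state approaches one as fidelity becomes perfect.

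Cao and Hu close by asking whether seller-specific policies would merge or stay different. They have in-context learning in mind, and we study the question for fine-tuning. Can their convergence and lock-in theorems be extended to a model that is almost entirely shared? And does ending data pooling eliminate supracompetitive pricing? We answer both questions negatively and determine the long-run price level exactly.

**Model.** Each seller has its own propensity, and one common shock determines both sellers' latent pricing modes. A fraction $1-\beta$ of each update uses pooled feedback, and a fraction $\beta$ uses the seller's own. With $\beta=0$ and a common start, this is the model of Cao and Hu. With $\beta=1$, no data are pooled. We use their step sizes with exponent $\alpha\in(1/2,1)$, and assume imperfect fidelity.

**Results.** Below the original fidelity threshold, pricing becomes competitive for every $\beta$. Above it, we obtain three results.

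First, every $\beta>0$ destabilizes the high-price steady state of the mean-field dynamics. A bounded region filled with price cycles takes its place. On each cycle, one seller always has the higher propensity.

Second, for every $\beta>0$ and every batch size, almost surely either pricing becomes competitive or the long-run share of high prices is exactly one half. This value depends on neither fidelity, profitability, batch size, nor $\beta$. Perpetual cycles have positive probability from every interior start. Any fine-tuning therefore caps the long-run share of high prices at one half, and complete data separation does not lower this cap.

Third, suppose that $\beta$ is positive and sufficiently small, or equals one. Let both sellers start at the same propensity in the original supracompetitive basin. As the batch size grows, the probability of supracompetitive pricing tends to zero, whereas at $\beta=0$ it tends to one. We do not settle this limit for intermediate $\beta$.

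## 2. Literature Review

Three lines of work bear on our results.

**Algorithmic monoculture.** Kleinberg and Raghavan (2021) study the welfare effects of a common algorithm, and Jo et al. (2025) show that correlated predictions soften price competition. Our starting point is Cao and Hu (2026). The closest extension is by Han et al. (2027), who let buyers steer recommendations through prompts. They compute a separate payoff score for each seller, as we do, but average the scores into one propensity, so their dynamics remain one-dimensional. Keppo et al. (2026) find experimentally that heterogeneity weakens collusion between language models. Our sellers are identical, and their heterogeneity comes from training.

**Collusion through correlated learning.** Correlated prices bias a seller's estimate of the return to raising its own price (Hansen et al. 2021, Light and Wang 2026, Baek et al. 2026). Recurrent high-price episodes are also known. Banchio and Mantegazza (2022) obtain them for Q-learning in the game used here. Cho and Williams (2024) obtain them as rare escapes from a stable competitive outcome. Our cycles are periodic orbits of the mean-field dynamics. They persist as step sizes vanish and all have the same average price.

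**Learning near saddles.** We borrow several ideas. Time-reversal symmetry produces periodic orbits (Devaney 1976). Stochastic approximations avoid unstable points (Pemantle 1990), and their occupation measures approach invariant measures (Benaïm and Schreiber 2000). Noise determines how a path leaves a saddle (Bakhtin 2011). These facts alone do not determine average prices, because time averages near a cycle of saddles need not converge (Gaunersdorfer 1992). We prove that our two saddles receive equal time. For the batch-size result, we use the method of Melnikov (1963), which Fiedler and Scheurle (1996) apply to discretization. The resulting outward drift resembles that of multiplicative weights in zero-sum games (Bailey and Piliouras 2018), but its sign requires a separate proof here.

## 3. Model

**The pricing game.** In each round, seller $i\in\{1,2\}$ posts a high price ($A_i=1$) or a low price ($A_i=0$). Against rival $j$, it earns
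$$\Pi_i=2-(2-r)A_i+rA_j,\qquad r\in(1,2).$$
This is the payoff table of Cao and Hu. The low price is dominant, but both sellers earn more when both price high.

**Shared AI model.** Seller $i$ has propensity $\theta_i\in(0,1)$ and log-odds $z_i=\log(\theta_i/(1-\theta_i))$. In each round, the model draws one uniform variable $U\in[0,1]$, and seller $i$'s latent mode is high if $U\le\theta_i$. Thus fine-tuning shifts the threshold applied to a common latent score. Sellers with equal propensities always have the same mode.

Independently across sellers, the posted price agrees with the mode with probability $\rho\in(1/2,1)$, the *output fidelity*. Seller $i$ therefore prices high with probability $p_i=1-\rho+(2\rho-1)\theta_i$.

**Preference update mechanism.** The inverse-probability-weighted score of seller $i$ is
$$D_i=\Pi_i\left(\frac{A_i}{p_i}-\frac{1-A_i}{1-p_i}\right).$$
Let $\overline D_{i,n}$ be its average over the $n$th batch of $b\ge1$ independent rounds. For a *fine-tuning weight* $\beta\in[0,1]$, the update is
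$$z_{i,n+1}=z_{i,n}+\gamma_n\left[(1-\beta)\frac{\overline D_{1,n}+\overline D_{2,n}}2+\beta\,\overline D_{i,n}\right].\tag{1}$$
Throughout, $\gamma_n=\eta/(n+1)^\alpha$ with $\eta\in(0,1]$ and $\alpha\in(1/2,1)$. Define
$$\kappa=\frac{2-r}{r},\quad \varepsilon=\frac{\rho(1-\rho)}{(2\rho-1)^2},\quad q_i=\theta_i(1-\theta_i),\quad C=\min\{\theta_1,\theta_2\}-\theta_1\theta_2 .$$

**Lemma 1 (Seller-Specific Drift).** *We have $\mathbb E[D_i]=r(R_i-\kappa)$, where $R_i=C/(q_i+\varepsilon)\le(2\rho-1)^2$.*

Here $R_i$ is the slope from regressing the rival's action on seller $i$'s action. High prices look profitable when this slope exceeds the cost-benefit ratio $\kappa$, as in the rule of Hamilton (1964).

**The pooled benchmark.** Let $\rho_c=(1+\sqrt\kappa)/2$. For $\rho>\rho_c$, the drift at equal propensities vanishes at two points $\theta_-<1/2<\theta_+=1-\theta_-$. Write $\pm u_+$ for their log-odds. Suppose that $\beta=0$ and that the common initial propensity exceeds $\theta_-$. Cao and Hu (2026, Propositions 2 and 4) prove that the noiseless recursion converges to $\theta_+$, and that (1) does so with probability tending to one as $b\to\infty$.

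**Definition 1 (Long-Run Outcomes).** Pricing *becomes competitive* if $(\theta_{1,n},\theta_{2,n})\to(0,0)$. The *long-run share of high prices* is the limiting fraction of all posted prices that are high, when this limit exists.

A long-run share $x$ gives an average profit of $2+2(r-1)x$ per seller. Competitive pricing has share $1-\rho$.

## 4. Analysis

We track the common level $u=(z_1+z_2)/2$ and the gap $w=(z_1-z_2)/2$. The mean-field ordinary differential equation (ODE) for $Z=(u,w)$ is $\dot Z=F(Z)$, where
$$\dot u=r(G-\kappa),\qquad \dot w=r\beta K,\qquad G=\frac{R_1+R_2}2,\quad K=\frac{R_1-R_2}2.\tag{2}$$
The two interior steady states of the benchmark become $Z_\pm=(\pm u_+,0)$. We first describe this ODE and then return to the stochastic recursion.

### 4.1. Mean-Field Regime

**Proposition 1 (Price Cycles Replace the Steady State).** *Let $\rho\in(\rho_c,1)$ and $\beta\in(0,1]$. There is an even analytic function $W$ on $[-u_+,u_+]$, positive inside and zero at the endpoints, with the following properties.*

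*(i) The two arcs $|w|=W(u)$, $|u|<u_+$, are orbits of (2) from $Z_+$ to $Z_-$.*

*(ii) The region $\mathcal O=\{|u|<u_+,\ 0<|w|<W(u)\}$ contains two rest points, both on $u=0$. All its other orbits are periodic and symmetric under $u\mapsto-u$.*

*(iii) On every remaining orbit with $w\ne0$, both propensities tend to zero.*

The sellers face the same covariance $C$ but divide it by different variances. The seller with the more extreme propensity has the smaller variance, and so perceives the greater return to high prices. When $u>0$, this is the seller who already prices higher, so the gap widens. A wider gap weakens the correlation, and prices fall.

When $u<0$, the lower-priced seller is the more extreme one, so the gap closes. If it closes soon enough, the correlation recovers and prices rise again. Otherwise the market becomes competitive.

### 4.2. Finite-Batch Regime

**Proposition 2 (Competition or Exactly One Half).** *Fix $\beta\in(0,1]$, $b\ge1$, and any initial propensities in $(0,1)$.*

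*(i) If $\rho<\rho_c$, pricing becomes competitive almost surely.*

*(ii) If $\rho\in(\rho_c,1)$, then almost surely either pricing becomes competitive or the long-run share of high prices exists and equals $1/2$.*

*(iii) If $\rho\in(\rho_c,1)$, pricing becomes competitive with positive probability. Also with positive probability, the limit set of $(Z_n)$ is a nonconstant periodic orbit in $\mathcal O$.*

By part (ii), convergence to $(\theta_+,\theta_+)$ has probability zero. The benchmark's convergence and lock-in theorems therefore extend to no positive $\beta$. Part (iii) shows that the cap of one half is attained. In particular, ending data pooling does not move the fidelity threshold, and separately trained sellers can earn an average of $r+1$ forever.

We next consider which outcome large batches select. From a common start, the sellers approach $Z_+$. Sampling noise opens a small gap, which grows, and the path follows an arc toward $Z_-$. This arc is the boundary between cycling and competition. The outcome thus depends on the side to which discrete retraining steps deviate from it.

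Let $Z(t)$ traverse the upper arc, with $u(0)=0$. Write $F=(F^u,F^w)$, and for $w\ge0$ define $\Lambda$ and $Q$ by
$$F^w-W'(u)F^u=\Lambda\cdot\bigl(w-W(u)\bigr),\qquad Q=-\tfrac12W''(u)(F^u)^2 .\tag{3}$$
A step of size $\gamma$ from the arc overshoots it by about $\gamma^2Q$, and an existing offset grows at rate $\Lambda$. The accumulated overshoot is measured by
$$M=\int_{-\infty}^{\infty}\chi(t)\,Q(Z(t))\,dt,\qquad \chi(t)=\exp\Bigl(-\int_0^t\Lambda(Z(t'))\,dt'\Bigr).$$

**Lemma 2 (Outward Overshoot).** *For each $r\in(1,2)$ and $\rho\in(\rho_c,1)$, there is $\beta_0>0$ such that $M>0$ for every $\beta\in(0,\beta_0]\cup\{1\}$.*

**Proposition 3 (Reversal of the Batch-Size Effect).** *Let $\rho\in(\rho_c,1)$ and $\beta\in(0,\beta_0]\cup\{1\}$, or more generally let $\beta\in(0,1]$ satisfy $M>0$. If $\theta_{1,0}=\theta_{2,0}\in(\theta_-,1)$, then*
$$\lim_{b\to\infty}\mathbb P(\text{pricing becomes competitive})=1 .$$
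*Moreover, for some $c_0$ independent of $b$, with probability tending to one we have $u_n<-u_+$ for all $n\ge c_0(\log b)^{1/(1-\alpha)}$.*

Over any fixed number of retraining steps, the fine-tuned model agrees with the benchmark as $b\to\infty$. The benchmark can therefore describe a long initial phase, especially when $\beta$ is small. Yet larger batches prolong that phase only polylogarithmically when it is measured in retraining steps.

**Example 1 (Long-Run Prices and Profits).** Take $r=1.5$ and $\rho=0.85$, as in the examples of Cao and Hu, so that $\theta_+\approx0.846$. The cycles surround the propensity pairs $(0.591,0.409)$ and $(0.409,0.591)$. From the common start $1/2$, the outcomes and their limiting probabilities as $b\to\infty$ are as follows.

| Outcome | Share of high prices | Average profit | $\beta=0$ | $\beta\in(0,\beta_0]\cup\{1\}$ |
|---|---|---|---|---|
| High-price steady state | 0.742 | 2.742 | 1 | 0 (impossible for every $b$) |
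| High prices half of the time | 0.5 | 2.5 | 0 | 0 (possible for every $b$) |
| Competitive pricing | 0.15 | 2.15 | 0 | 1 |

## 5. Conclusion

In this duopoly, a common latent shock is enough to sustain supracompetitive prices, but the high-price steady state also requires complete pooling. With any fine-tuning weight, the only long-run alternative to competition above the fidelity threshold is to price high half of the time.

Our analysis has several limits. The exact value one half uses the symmetry of the original game and its noise. We exclude $\alpha=1$, and we do not penalize differences between the sellers' weights, which could restore stability. The sign of $M$ for intermediate $\beta$ is open, as is the largest sustainable share of high prices with three or more sellers.

## References

Ambrosio L, Gigli N, Savaré G (2008) *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. (Birkhäuser).

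Baek J, Farias VF, Wu F (2026) Misspecified estimate-then-optimize leads to supra-competitive prices. arXiv:2605.16064.

Bailey JP, Piliouras G (2018) Multiplicative weights update in zero-sum games. *Proc. ACM Conf. Economics and Computation*.

Bakhtin Y (2011) Noisy heteroclinic networks. *Probab. Theory Related Fields* 150:1–42.

Banchio M, Mantegazza G (2022) Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Benaïm M (1999) Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

Benaïm M, Schreiber SJ (2000) Ergodic properties of weak asymptotic pseudotrajectories for semiflows. *J. Dynam. Differential Equations* 12:579–598.

Cao S, Hu M (2026) Supracompetitive pricing under AI monoculture. arXiv:2601.01279.

Cho IK, Williams N (2024) Collusive outcomes without collusion. arXiv:2403.07177.

Devaney RL (1976) Reversible diffeomorphisms and flows. *Trans. Amer. Math. Soc.* 218:89–113.

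Fiedler B, Scheurle J (1996) Discretization of homoclinic orbits, rapid forcing and "invisible" chaos. *Mem. Amer. Math. Soc.* 119(570).

Gaunersdorfer A (1992) Time averages for heteroclinic attractors. *SIAM J. Appl. Math.* 52:1476–1489.

Hamilton WD (1964) The genetical evolution of social behaviour. I. *J. Theoret. Biol.* 7:1–16.

Han X, Wang J, Xu X, Zhu D (2027) Buyer agents against AI pricing monocultures: Prompt optimization in multi-agent markets. arXiv:2612.41794.

Hansen KT, Misra K, Pai MM (2021) Algorithmic collusion: Supra-competitive prices via independent algorithms. *Marketing Sci.* 40:1–12.

Jo N, Creel K, Wilson A, Raghavan M (2025) Homogeneous algorithms can reduce competition in personalized pricing. arXiv:2503.15634.

Keppo J, Li Y, Tsoukalas G, Yuan N (2026) On the fragility of AI agent collusion. arXiv:2603.20281.

Kleinberg J, Raghavan M (2021) Algorithmic monoculture and social welfare. *Proc. Natl. Acad. Sci. USA* 118(22).

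Light B, Wang W (2026) Conjectural variations in competitive dynamic pricing. arXiv:2602.12888.

Melnikov VK (1963) On the stability of the center for time-periodic perturbations. *Trans. Moscow Math. Soc.* 12:1–57.

Pemantle R (1990) Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18:698–712.

## Online Appendix: Proofs

### Proof of Lemma 1

The weights in $D_i$ give
$$\mathbb E[D_i]=\mathbb E[\Pi_i\mid A_i=1]-\mathbb E[\Pi_i\mid A_i=0]=r\,\frac{\operatorname{Cov}(A_1,A_2)}{\operatorname{Var}(A_i)}-(2-r).$$
The modes have covariance $C$, so $\operatorname{Cov}(A_1,A_2)=(2\rho-1)^2C$. Also $\operatorname{Var}(A_i)=(2\rho-1)^2(q_i+\varepsilon)$. Finally, $C\le q_i\le1/4$ gives $R_i\le1/(1+4\varepsilon)=(2\rho-1)^2$. ∎

### Preliminaries

*The drift.* Put $X=\cosh u$, $Y=\cosh w$, and $\Sigma=X+Y$. From $q_i^{-1}=4\cosh^2(z_i/2)$ we obtain
$$q_1q_2=\frac1{4\Sigma^2},\quad q_1+q_2=\frac{1+XY}{\Sigma^2},\quad q_2-q_1=\frac{\sinh u\sinh w}{\Sigma^2},\quad C=\frac{e^{-|w|}}{2\Sigma}.$$
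Hence
$$G=\frac{e^{-|w|}N}{T},\qquad K=\frac{e^{-|w|}\sinh u\sinh w}{T},\tag{A.1}$$
where $N=1+XY+2\varepsilon\Sigma^2$ and $T=\Sigma+4\varepsilon\Sigma(1+XY)+4\varepsilon^2\Sigma^3$.

Thus (2) is unchanged by $w\mapsto-w$ and by the time reversal $(u,t)\mapsto(-u,-t)$. The field $F$ is bounded and Lipschitz. Its restriction to $w\ge0$ extends analytically to the plane on replacing $|w|$ by $w$, and derivatives at $w=0$ refer to this extension. We write $F^w=h(Z)w$ and $\tau=\theta_1+\theta_2-1=\sinh u/\Sigma$. Both $h$ and $\tau$ are continuous, even in $w$, and odd in $u$.

For $w\ge0$ we have $C=\theta_2(1-\theta_1)$, so
$$d\log R_i=-\theta_1\,dz_1+(1-\theta_2)\,dz_2+k_i\,dz_i,\qquad k_i=\frac{(2\theta_i-1)q_i}{q_i+\varepsilon}.\tag{A.2}$$
Since $|k_i|<1\le1+\theta_1-\theta_2$, it follows that $G_w<0$ on $w\ge0$. In particular,
$$G(u,w)\le G(u,0)=\frac1{1+2\varepsilon(1+\cosh u)}.\tag{A.3}$$

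*The noise.* Write $Z_{n+1}=Z_n+\gamma_n(F(Z_n)+\xi_{n+1})$ with $\xi=(\xi^u,\xi^w)$. Given the history $\mathcal H_n$, the vector $\xi_{n+1}$ is an average of $b$ independent, identically distributed, centered vectors. These are uniformly bounded, and their covariance is continuous in $Z_n$. It is positive definite for $\beta>0$, because the four values of $(D_1,D_2)$ lie in the four open quadrants and each has probability at least $(1-\rho)^2$.

The series $\sum\gamma_n\xi_{n+1}$ converges almost surely. By Doob's inequality, its partial sums have supremum $O_p(b^{-1/2})$. Measure time by $\sum\gamma_k$. Almost surely, on windows of fixed length, the path from step $n$ follows the ODE solution from $Z_n$ with error tending to zero (Benaïm 1999, Propositions 4.1 and 4.2). We call this *tracking*.

*The competitive trap.* Let $\rho>\rho_c$. Suppose that $u_n\le-u_+-\delta$ and that all later sums $\sum_{k=n}^{n'}\gamma_k\xi^u_{k+1}$ are at most $\delta/2$. By (A.3) and induction, $u$ stays at most $-u_+-\delta/2$, where its drift is bounded above by a negative constant. Hence $u\to-\infty$ and $C\to0$. The drift of each $z_i$ tends to $r-2<0$, so pricing becomes competitive.

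### Proof of Proposition 1

By symmetry, take $w\ge0$.

**Step 1: Rest points.** Let $\tau_+=2\theta_+-1$. The Jacobian at $Z_+$ is
$$r\kappa\begin{pmatrix}-(1-\kappa)\tau_+&-1\\0&\beta\kappa\tau_+\end{pmatrix}.$$
So $Z_+$ is a saddle, whose unstable curve has slope $dw/du=-(1-\kappa+\beta\kappa)\tau_+$.

A rest point with $w>0$ must have $u=0$. Since $G(0,w)$ decreases strictly from $(2\rho-1)^2>\kappa$ to zero, there is exactly one. Its Jacobian has zero diagonal, and off-diagonal entries $rG_w<0<r\beta K_u$. Nearby orbits rotate around it, so none converges to it while remaining in $u>0$.

**Step 2: Orbits leave the quadrant $\{u>0,w>0\}$.** In this quadrant $w$ increases. Suppose that an orbit stays there for all positive time. By (A.3), $u$ is bounded. If $w\to\infty$, then $\dot u\to-r\kappa$, a contradiction. Otherwise its limit set is invariant and lies on a line $w=\text{const}>0$. It must then be the rest point, contradicting Step 1.

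Now suppose that an orbit stays in a bounded part of the quadrant for all negative time. The same argument puts its backward limit set in $\{u\ge0,w=0\}$. The only nonempty compact invariant subset of this half-line is $\{Z_+\}$. The orbit is therefore the unstable branch of $Z_+$.

**Step 3: The arc.** The unstable branch starts with $G<\kappa$. It keeps this property until and including its arrival at $u=0$. Indeed, $G=\kappa$ inside the quadrant would give $\dot G=G_w\dot w<0$, and $G=\kappa$ at $u=0$ would be a rest point. Time reversal continues the branch to $Z_-$. Since $\dot u<0$ throughout, it is the graph of an even function $W$, proving (i).

Unstable curves of analytic saddles are analytic. Hence $W$ extends slightly beyond $\pm u_+$ as an invariant curve of the extended field, with $W'(\pm u_+)\ne0$. The function $\Lambda$ in (3) is therefore analytic on this wider strip. It is odd in $u$, and the Jacobian above gives
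$$\Lambda(Z_\pm)=\mp r\kappa(1-\kappa)\tau_+,\qquad h(Z_\pm)=\pm r\beta\kappa^2\tau_+.\tag{A.4}$$
In particular, $\chi$ is even and decays exponentially, so $M$ is finite.

**Step 4: The other orbits.** By Step 2 and time reversal, a nonconstant orbit in $\mathcal O$ meets $u=0$ at two different times. Reflection then closes it into a symmetric periodic orbit, proving (ii).

Above the arc, $\dot u<0$ on $u=0$. So each remaining orbit with $w>0$ eventually stays in $u<0$, where $w$ decreases. If it were bounded, the reflection of Step 2 would identify it with the arc. Hence $u$ falls below $-u_+$, and (A.3) gives $u\to-\infty$ with $w$ bounded. This proves (iii). ∎

### Proof of Proposition 2

If $\rho<\rho_c$, Lemma 1 bounds the drift of each $z_i$ by $r((2\rho-1)^2-\kappa)<0$. The noise series converges, so (i) follows.

Now let $\rho>\rho_c$. Let $\mathcal L$ be the closure of $\mathcal O$, and let $\mathcal N$ be the event that pricing does not become competitive. Steps 1–4 prove (ii), and Step 5 proves (iii).

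**Step 1: On $\mathcal N$, the path approaches $\mathcal L$.** By (A.3) and convergence of the noise series, $\limsup u_n\le u_+$. Fix $\delta>0$, and consider the points with $u\le u_++\delta/2$ at distance at least $\delta$ from $\mathcal L$. Their orbits enter $\{u<-u_+-1\}$ within a bounded time. On compact sets, this follows from Proposition 1(iii), (A.3), and continuity. For large $|w|$, it follows because $\dot u\le-r\kappa/2$ there and $\dot w$ is bounded. By tracking, infinitely many visits to these points would trigger the competitive trap. So $\operatorname{dist}(Z_n,\mathcal L)\to0$ almost surely on $\mathcal N$.

**Step 2: Occupation measures.** Suppose that $\phi_n$ is adapted, with deterministic bounds $\phi_n=O(\log n)$ and $\phi_{n+1}-\phi_n=O(\sqrt{\gamma_n})$. Then
$$\frac1n\sum_{k<n}\frac{\mathbb E[\phi_{k+1}-\phi_k\mid\mathcal H_k]}{\gamma_k}\to0\quad\text{almost surely}.\tag{A.5}$$
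Indeed, without the conditional expectations, summation by parts bounds the average by $O(n^{\alpha-1}\log n)$. The difference is an average of martingale differences with variances $O(k^\alpha)$. It vanishes because $\sum k^{\alpha-2}<\infty$. We apply (A.5) to countably many sequences only.

On $\mathcal N$, let $\nu$ be a weak limit point of the empirical measures of $(Z_k)$. Take $\phi_n=\psi(Z_n)$, with $\psi$ in a countable $C^1$-dense family of smooth compactly supported functions. This gives $\int\nabla\psi\cdot F\,d\nu=0$. For a bounded Lipschitz field, a probability measure satisfying these identities is invariant under the flow (Ambrosio et al. 2008, Proposition 8.1.8).

By Poincaré recurrence, $\nu$ is carried by $\mathcal O\cup\{Z_+,Z_-\}$. A continuous function $a$ that is odd in $u$ has time average zero on every orbit in $\mathcal O$. Therefore
$$\int_{\mathcal O}a\,d\nu=0.\tag{A.6}$$
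It remains to compare the two atoms.

**Step 3: A comparison of the saddles.** Let $Z^*$ be one of $Z_\pm$, and let $Z^{**}$ be the other. Suppose that an adapted sequence $x_n$ has increments $O(\gamma_n)$. Suppose also that, when $Z_n$ is in a fixed neighborhood of $\mathcal L$,
$$x_{n+1}=(1+\gamma_na(Z_n))x_n+\gamma_n\zeta_{n+1}+O(\gamma_n^{3/2}),\tag{A.7}$$
with the following properties:

- The function $a$ is continuous and odd in $u$, and $a(Z^*)>0$.
- The $\zeta_{n+1}$ are bounded martingale differences. Their conditional variance $v_n$ is bounded away from zero when $Z_n$ is near $Z^*$.
- For large $n$, $|x_n|$ is bounded away from zero when $Z_n$ lies in any given compact subset of $\mathcal O$.

*Claim. Almost surely on $\mathcal N$, every limit point satisfies $\nu(Z^*)\le\nu(Z^{**})$.*

Put $y_n=x_n/\sqrt{\gamma_n}$. This sequence grows at most polynomially and has increments $O(\sqrt{\gamma_n})(1+|y_n|)$. Pass to a further subsequence along which the empirical measures of $(Z_k,y_k)$ converge to $\hat\nu$, allowing $y\in[-\infty,\infty]$. By the third property, $|y|=\infty$ holds $\hat\nu$-almost everywhere over $\mathcal O$.

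Let $f$ satisfy $f^{(j)}(y)=O((1+|y|)^{-j})$ for $j=1,2,3$. Since $\alpha<1$, we have $\gamma_n/\gamma_{n+1}=1+o(\gamma_n)$. Taylor's formula and (A.7) give, uniformly in $y_n$,
$$\frac{\mathbb E[f(y_{n+1})-f(y_n)\mid\mathcal H_n]}{\gamma_n}=\bigl(a(Z_n)y_n+c_n\bigr)f'(y_n)+\frac{v_n}2f''(y_n)+o(1),\tag{A.8}$$
where $c_n$ is bounded.

First take $f(y)=\frac12\log(\ell^2+y^2)$. By (A.5),
$$\int a(Z)\frac{y^2}{\ell^2+y^2}\,d\hat\nu=O(1/\ell).$$
Let $\ell\to\infty$ through the integers. Using (A.6) and $a(Z^{**})=-a(Z^*)$, we get
$$\hat\nu(Z=Z^*,|y|=\infty)=\hat\nu(Z=Z^{**},|y|=\infty)\le\nu(Z^{**}).\tag{A.9}$$

Next take $f(y)=\exp(-\ell/(1+y^2))$. The main terms of (A.8) equal
$$\frac{2\ell f(y)}{(1+y^2)^2}\left\{ay^2+c_ny+\frac{v_n}2\left[1-\frac{4y^2}{1+y^2}+\frac{2\ell y^2}{(1+y^2)^2}\right]\right\}.$$
Near $Z^*$, the expression in braces exceeds a positive constant for small $|y|$ and for large $|y|$, uniformly in $\ell$. A large fixed $\ell$ gives the same bound in between. The main terms are then at least $c(1+y^2)^{-2}$ for some $c>0$.

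Let $\psi_\delta\ge0$ be a smooth cutoff that equals one near $Z^*$, is supported within distance $\delta$ of it, and has gradient $O(1/\delta)$. Since $F(Z^*)=0$, the function $\nabla\psi_\delta\cdot F$ is bounded uniformly in $\delta$. Apply (A.5) to $\psi_\delta(Z_n)f(y_n)$. The product of the two factors' increments is $O(\gamma_n^{3/2})$, so
$$c\int_{\{Z=Z^*\}}(1+y^2)^{-2}\,d\hat\nu\le O(1)\,\nu(0<|Z-Z^*|\le\delta).$$
Letting $\delta\to0$ along a sequence gives $\hat\nu(Z=Z^*,|y|<\infty)=0$. With (A.9), this proves the claim.

**Step 4: The atoms are equal.** Apply the claim with $x_n=w_n$, $a=h$, and $\zeta=\xi^w$. By (A.4), it gives $\nu(Z_+)\le\nu(Z_-)$.

For the reverse inequality, extend $W$ from a neighborhood of $[-u_+,u_+]$ to a smooth function with bounded derivatives. Take
$$x_n=\sqrt{w_n^2+\gamma_n}-W(u_n).$$
The square root has second derivative at most $\gamma_n^{-1/2}$ in $w$. Replacing $\gamma_n$ by $\gamma_{n+1}$ changes it by $O(\gamma_n^{3/2})$. Moreover, both $\sqrt{w^2+\gamma_n}$ and $w^2/\sqrt{w^2+\gamma_n}$ equal $|w|+O(\sqrt{\gamma_n})$. Taylor's formula and (3) therefore give (A.7), with
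$$a=\Lambda(u,|w|),\qquad \zeta_{n+1}=\frac{w_n}{\sqrt{w_n^2+\gamma_n}}\,\xi^w_{n+1}-W'(u_n)\,\xi^u_{n+1}.$$
The variance is bounded away from zero near $Z_-$, because $W'(-u_+)\neq0$ and the noise covariance is positive definite. The third property holds because $|w|<W(u)$ in $\mathcal O$. By (A.4), the claim gives $\nu(Z_-)\le\nu(Z_+)$.

The atoms are thus equal, and (A.6) yields $\int\tau\,d\nu=0$ for every limit point $\nu$. Now $(p_1+p_2)/2=1/2+(\rho-1/2)\tau$, so the average probability of a high price tends to $1/2$. The martingale strong law gives the same limit for posted prices. This proves (ii).

**Step 5: Both outcomes occur.** The coordinates $u+w/\beta$ and $u-w/\beta$ have increments $\gamma_n\overline D_{1,n}$ and $\gamma_n\overline D_{2,n}$. Each price pair is repeated throughout a batch with probability at least $(1-\rho)^{2b}$. Such batches give the two increments any desired signs, with magnitudes between $\gamma_n$ and $4\gamma_n/(1-\rho)$. Move each coordinate toward a target at every step. Since $\sum\gamma_n=\infty$ and $\gamma_n\to0$, any given nonempty open set contains $Z_n$ with positive probability for all large $n$.

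Taking a target with $u<-u_+$, the trap and Doob's inequality give competitive pricing with positive probability.

For cycles, let $I(Z)$ be the height at which the orbit of $Z$ crosses $u=0$ from right to left. The crossing is transversal, so $I$ is smooth on the upper half of $\mathcal O$ with its rest point removed. On a compact annulus of periodic orbits,
$$I(Z_{n+1})-I(Z_n)=\gamma_n\nabla I(Z_n)\cdot\xi_{n+1}+O(\gamma_n^2).$$
Steer to the middle of this annulus at a large step $n$. By Doob's inequality for the stopped martingale, the path stays in the annulus forever with conditional probability at least $1/2$. On this event $I(Z_n)$ converges almost surely. By tracking, the limit set is one whole periodic orbit. ∎

### Proof of Lemma 2

On the half arc $t\le0$, put $s=-W'(u)\ge0$. Then $\dot w=-s\dot u$ and $Q=\dot s\dot u/2$. By symmetry,
$$M=-\int_{-\infty}^0\chi\,|\dot u|\,\dot s\,dt.\tag{A.10}$$
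Differentiating (3) in $w$ gives $\Lambda=\partial_wF^w-W'\partial_wF^u$ on the arc.

**Part I: $\beta=1$.** Rescale time so that $\dot z_i=R_i-\kappa$, which preserves the sign of $M$. We first show that the covariance decreases along the half arc. Put
$$\omega=-\dot C/C=\theta_1\dot z_1-(1-\theta_2)\dot z_2,\qquad B=\frac{R_1-R_2}{\tau}=\frac{C(\theta_1-\theta_2)}{(q_1+\varepsilon)(q_2+\varepsilon)}.$$
By (A.2), $\ddot z_i=R_i(k_i\dot z_i-\omega)$. Also,
$$\dot\omega=q_1\dot z_1^2+q_2\dot z_2^2+\theta_1\ddot z_1-(1-\theta_2)\ddot z_2 .$$
Substitute $\dot z_1=\omega/\tau-(1-\theta_2)B$ and $\dot z_2=\omega/\tau-\theta_1B$ to get
$$\dot\omega=g\,\omega+B\theta_1(1-\theta_2)\Bigl\{B\bigl[\theta_1\theta_2+(1-\theta_1)(1-\theta_2)\bigr]-R_1k_1+R_2k_2\Bigr\}.$$
Here $g$ is continuous on $u>0$, and $g(Z_+)=-\kappa(1-\kappa)\tau_+<0$.

Write $\tau_i=2\theta_i-1$. We have the identity
$$(\theta_1-\theta_2)\bigl[\theta_1\theta_2+(1-\theta_1)(1-\theta_2)\bigr]=\tau_1q_2-\tau_2q_1 .$$
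It shows that the expression in braces equals
$$\left(\frac{q_2}{q_2+\varepsilon}-\frac{q_1}{q_1+\varepsilon}\right)(\tau_1R_1+\tau_2R_2).$$
For $u,w>0$ this is positive, because $\tau_1>|\tau_2|$, $q_2>q_1$, and $R_1>R_2$.

Near $Z_+$, therefore, $\omega\le0$ implies $\dot\omega>0$. Since $\omega\to0$ as $t\to-\infty$, we must have $\omega>0$ there. At any later zero we would have $\dot\omega>0$, so $\omega>0$ for all $t<0$.

Next, $\dot z_1=(1-s)\dot u<0$ near $Z_+$, where $s\to\tau_+<1$. At a zero of $\dot z_1$ we would have $\ddot z_1=-R_1\omega<0$. Hence, for all $t<0$,
$$\dot z_2<\dot z_1<0,\qquad 0<s<1,\qquad \frac{\dot z_2}{\dot z_1}>\frac{\theta_1}{1-\theta_2}.$$

Let $\mu=\chi|\dot u|(1-s^2)=\chi\dot z_1\dot z_2/|\dot u|$. The formula for $\Lambda$ gives $\frac d{dt}\log(\chi/|\dot u|)=-\operatorname{div}F$. This cancels the diagonal Jacobian terms in $\frac d{dt}\log(\dot z_1\dot z_2)$. By (A.2), what remains is
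$$\frac{\dot\mu}{\mu}=R_1(1-\theta_2)\frac{\dot z_2}{\dot z_1}-R_2\theta_1\frac{\dot z_1}{\dot z_2}>R_1\theta_1-R_2(1-\theta_2)>0 .$$
Since $\mu(-\infty)=0$ and $s(0)=0$, integration by parts in (A.10) gives
$$M=-\int_{-\infty}^0\frac{\mu\,\dot s}{1-s^2}\,dt=\int_{-\infty}^0\dot\mu\,\operatorname{artanh}(s)\,dt>0 .$$

**Part II: Small $\beta$.** Parametrize the half arc by $w\in[0,W(0)]$. In this part, primes denote derivatives along it, and all constants are independent of $\beta\in(0,1]$. Put
$$\Phi(X,w)=\kappa e^wT-N=e^wT(\kappa-G),\qquad P=-X'.$$
By (A.1),
$$\beta P\sinh w=\Phi(X,w).\tag{A.11}$$
The function $X(w)$ is analytic on the closed interval. At zero this follows from analyticity of the unstable curve, and elsewhere from (A.11).

*Step 1: Bounds on $\Phi$.* Choose $\bar w$ such that $G\le\kappa/2$ for $w\ge\bar w$. Above this height, $s=\beta K/(\kappa-G)\le1$, because $K\le G$. So all the half arcs lie in the compact set
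$$\{0\le u\le u_+,\ 0\le w\le\bar w+u_+,\ \Phi\ge0\}.$$
On this set $\Phi_w>0$, since $G_w<0$ and $e^wT$ increases in $w$. Also
$$\Phi_{XX}=4\varepsilon\bigl[\kappa e^w(2Y+6\varepsilon\Sigma)-1\bigr]>0 .$$
Indeed, $\kappa e^w\ge N/T$, and $N(2Y+6\varepsilon\Sigma)>T$ follows term by term from $1+XY\ge\Sigma$.

*Step 2: Bounds on $P$.* Differentiating (A.11) gives
$$\beta P'\sinh w=\Phi_w-(\Phi_X+\beta Y)P.$$
Choose $c_1>0$ so that the right side is positive whenever $0\le P\le c_1$. It vanishes at $w=0$, so $P(0)>c_1$. At any later point with $P=c_1$ we would have $P'>0$. Hence $P\ge c_1$ throughout.

Differentiate again, and set $\Upsilon=P'+c_2P$. Then
$$\beta\Upsilon'\sinh w=-(\Phi_X+2\beta Y)\Upsilon+\bigl[\Phi_{ww}-2\Phi_{wX}P+\Phi_{XX}P^2-\Phi+c_2(\Phi_w+\beta YP)\bigr].$$
By Step 1, the quadratic in $P$ is uniformly bounded below, so the bracket is positive for a large constant $c_2$. At $w=0$ we have $\Phi_X>0$, which forces $\Upsilon(0)>0$. At any later zero we would have $\Upsilon'>0$. Hence $P'/P\ge-c_2$ throughout.

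*Step 3: The sign of $M$.* On the arc, $\Lambda=F^w\,\partial_w\log|F^w/F^u|$, where $|F^u/F^w|=\Phi/(\beta\sinh u\sinh w)$. Thus $\hat\chi=\chi\sinh w$ satisfies $\hat\chi'=\hat\chi\,\Phi_w/\Phi>0$. Since $1/s=P/\sinh u$, equation (A.10) becomes
$$\frac{M}{r\beta}=\int_0^{W(0)}\hat\chi\,\frac{e^{-w}}T\left[\frac{P'}P\sinh u-(\sinh u)'\right]dw .$$
The factor $e^{-w}/T$ lies between positive constants, and $-(\sinh u)'=XP/\sinh u\ge P$.

Call $w$ *bad* if $P\le2c_2\sinh u$. At all other points, the bracket is at least $-\frac12(\sinh u)'>0$. If no positive $w$ is bad, then $M>0$.

Otherwise, let $w_1$ be the last bad point. Then $\sinh u(w_1)\ge c_1/(2c_2)$. Because $\hat\chi$ increases, the interval $[w_1,W(0)]$ contributes at least $c_3\hat\chi(w_1)$ for some $c_3>0$.

At bad points, $P$ is bounded and the bracket is bounded below. There,
$$\hat\chi=\frac{\beta P\sinh w}{\Phi_w}\,\hat\chi'\le O(\beta)\,\hat\chi' .$$
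So the bad points contribute at least $-c_4\beta\hat\chi(w_1)$. Hence $M>0$ whenever $\beta<c_3/c_4$. ∎

### Proof of Proposition 3

**Step 1: The offset from the arc.** By Chebyshev's inequality, with probability tending to one, $|\xi_{n+1}|\le b^{-1/3}$ for all $n\le b^{1/8}$. In this range $b^{-1/3}=O(\gamma_n^2)$. The pathwise estimates in Steps 1–4 are made on this event. They involve only $O((\log b)^{1/(1-\alpha)})$ steps, and so stay in this range.

Put $\tilde Z_n=(u_n,|w_n|)$. For large $n$,
$$\tilde Z_{n+1}=\tilde Z_n+\gamma_nF(\tilde Z_n)+O(\gamma_n^3).$$
Near the arc, let $d_n=|w_n|-W(u_n)$ and $e_n=d_n/\gamma_n$. Taylor's formula and (3) give
$$d_{n+1}=\bigl(1+\gamma_n\Lambda(\tilde Z_n)\bigr)d_n+\gamma_n^2Q(\tilde Z_n)+O(\gamma_n^3).\tag{A.12}$$
Since $\gamma_n/\gamma_{n+1}=1+o(\gamma_n)$,
$$e_{n+1}=e_n+\gamma_n\bigl[(\Lambda(\tilde Z_n)+o(1))e_n+Q(\tilde Z_n)+o(1)\bigr].\tag{A.13}$$
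The error terms vanish as $n\to\infty$, uniformly in $b$.

Let $\mathcal B_\pm$ be the neighborhoods of $Z_\pm$ given locally by $|w|\le\delta$ and $|d|\le2\delta$. By (A.4), we can fix $\delta,c>0$ so that $\pm h\ge c$ and $\mp\Lambda\ge c$ on $\mathcal B_\pm$.

**Step 2: Escape from $Z_+$.** Let $\bar Z_n$ be the noiseless recursion. It has zero gap and converges to $Z_+$ by the benchmark result stated in Section 3. Fix $m$. As $b\to\infty$, we have $Z_m\to\bar Z_m$ in probability. By the central limit theorem, applied one batch at a time, $\sqrt b\,w_m$ converges in law to a centered normal variable. Its variance $V_m$ satisfies
$$V_{m+1}=(1+\gamma_mh(\bar Z_m))^2V_m+\gamma_m^2v(\bar Z_m),$$
where $v>0$ is the one-round variance of the gap noise. Since $h(Z_+)>0$ and $\sum\gamma_m=\infty$, we have $V_m\to\infty$.

Take $m$ large, so that $Z_m\in\mathcal B_+$ with probability tending to one. By (A.12), $|d_{n+1}|\le(1-c\gamma_n)|d_n|+O(\gamma_n^2)$ in $\mathcal B_+$. The path can therefore leave $\mathcal B_+$ only by reaching $|w|>\delta$. By (A.13),
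$$|e_{n+1}|\le(1-c\gamma_n/2)|e_n|+O(\gamma_n).$$
Thus $|e_n|\le c_5$ from some step $m'$ until the exit. Here $m'$ is independent of $b$, and $c_5$ is independent of $m$ and $b$.

Let $\Gamma_n=\prod_{k=m}^{n-1}(1+\gamma_kh(Z_k))$, which is at least one until the exit. Then
$$\frac{w_n}{\Gamma_n}=w_m+\sum_{k=m}^{n-1}\frac{\gamma_k\xi^w_{k+1}}{\Gamma_{k+1}}.$$
Stopped at the exit, the sum is a martingale with variance $O(1/b)$, uniformly in $m$.

Fix a tolerance $\iota>0$. By Doob's inequality, there is $\ell\ge1$ such that the sum stays within $\ell/\sqrt b$ of zero with probability at least $1-\iota$. Since $V_m\to\infty$, we can choose $m$ so that, for large $b$, $|w_m|\ge2\ell/\sqrt b$ with probability at least $1-\iota$. On these events, until the exit,
$$|w_n|\ge b^{-1/2}\exp\Bigl(\frac c2\sum_{k=m}^{n-1}\gamma_k\Bigr).$$
So the exit occurs within $O((\log b)^{1/(1-\alpha)})$ steps. For large $b$, the constant does not depend on $\iota$.

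**Step 3: Passage along the arc.** Fix a large $t_0$ with $w(t_0)<\delta$. Let $n_1$ be the first step after $m$ with $|w_n|\ge w(-t_0)$. Since $w_n\to0$ in probability for each fixed $n$, we have $n_1\to\infty$ in probability. On the events of Step 2, it follows that $|e_{n_1}|\le c_5$ and $\tilde Z_{n_1}\to Z(-t_0)$.

Let $n_2$ be the first step at which a further $2t_0$ units of ODE time have passed. By (A.13) and Gronwall's inequality, on this window $(\tilde Z_n,e_n)$ follows the system
$$\dot Z=F(Z),\qquad \dot e=\Lambda(Z)e+Q(Z)$$
with error $o(1)$. Along this system, $\frac d{dt}(\chi e)=\chi Q$. Therefore $\tilde Z_{n_2}\to Z(t_0)$, and
$$\chi(t_0)\,e_{n_2}\ge\int_{-t_0}^{t_0}\chi Q\,dt-c_5\chi(t_0)-o(1)\ge\frac M2$$
for large $t_0$ and then large $b$. Because $M>0$ and $\chi(t_0)\to0$, we can fix $t_0$ so that
$$e_{n_2}\ge\frac4c\Bigl(1+\sup_{\mathcal B_-}|Q|\Bigr).$$

**Step 4: Escape from $Z_-$.** While the path stays in $\mathcal B_-$, this bound and (A.13) give $e_{n+1}\ge(1+c\gamma_n/4)e_n$. Also,
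$$|w_{n+1}|\le(1-c\gamma_n)|w_n|+O(\gamma_n^3)\le\delta .$$
The sum of the step sizes from $n_2$ to $2n_2$ has order $n_2^{1-\alpha}$, which dominates $\log(1/\gamma_{2n_2})$. Hence $d_n=\gamma_ne_n$ exceeds $2\delta$ by step $2n_2$. At the first such step, $W(u_n)=|w_n|-d_n<-\delta$. Thus $u_n\le-u_+-\delta_1$ for a constant $\delta_1>0$.

**Step 5: Conclusion.** With probability tending to one, all partial sums of $\sum\gamma_n\xi_{n+1}$ have norm at most $\delta_1/4$. The competitive trap then applies. So pricing becomes competitive, and $u_n<-u_+$ for all $n\ge2n_2$, where $n_2=O((\log b)^{1/(1-\alpha)})$. The excluded events have total probability at most $2\iota+o(1)$. Since $\iota$ was arbitrary, the proposition follows. ∎
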